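\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\mas}{\operatorname{mas}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\setlist[enumerate]{label=(\roman*),itemsep=2pt}

\title{Swap Regret with Switching Costs:\\A Cycle Characterization for Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

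\begin{document}
\maketitle

\begin{abstract}
Under switching costs, a feedback graph allows regret $\widetilde O(\sqrt T)$ against the best fixed action exactly when every pair of actions has an endpoint that sees both losses (Cesa-Bianchi et al., 2026). Regret can itself be measured pair by pair, as the loss that would have been saved by replacing every play of $i$ with $j$. Which of these pairwise regrets can be held at $\sqrt T$ together by a learner that pays for its switches?

We answer this question for every feedback graph and every strongly connected digraph of replacements. The answer depends on the directed cycles of that digraph. The minimax rate is $\widetilde\Theta(\sqrt T)$ if every cycle is \emph{revealing}: however its actions are split into two groups, one of its actions observes a loss in each group. Otherwise the rate is $\widetilde\Theta(T^{2/3})$ if the feedback graph is observable, and linear if it is not. The known pairwise condition is the case of cycles of length two. In particular, every tournament with self-loops admits $\widetilde O(\sqrt T)$ \emph{swap regret} with switching costs. For almost every tournament on $K$ actions we obtain $\widetilde\Theta(\sqrt{KT})$, which is the optimal rate with full information and free switches.
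\end{abstract}

\section{Introduction}

A learner that pays for every change of action must keep its choices for long stretches, and under partial feedback it spends those stretches seeing only some of the losses. In the standard model, an oblivious adversary assigns losses $\ell_t\in[0,1]^K$ to $K$ actions over $T$ rounds, the learner plays $I_1,\dots,I_T$, and each switch costs one unit. Up to logarithms, the optimal regret against the best fixed action is $\sqrt T$ when all losses are visible \cite{KV05,GVW10} and $T^{2/3}$ when only the incurred loss is \cite{ADT12,DDKP14}.

Cesa-Bianchi, Cesari, Colomboni, Esposito, Fusco, and Koren \cite{CCC26} located the boundary between these rates among feedback graphs, where an edge from $i$ to $j$ means that playing $i$ shows the loss of $j$. Say that a pair of actions has an \emph{observing endpoint} if one of the two sees both losses. They proved that the rate is $\sqrt T$ when every pair has one, and called such graphs \emph{strongly revealing}. One pair without an observing endpoint is enough to force $T^{2/3}$.

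This condition is checked pair by pair, while the conclusion concerns a single number. Regret has a pairwise form too:
\[
R_T(i,j)=\sum_{t=1}^T\one\{I_t=i\}\bigl(\ell_t(i)-\ell_t(j)\bigr).
\]
These quantities define internal regret and swap regret \cite{FV97,HM00,BM07}. We ask: \emph{on a given feedback graph, which pairwise regrets can be kept at the rate $\sqrt T$ simultaneously, with only about $\sqrt T$ switches?}

The answer is unclear even for a tournament with self-loops. If $i$ observes $j$ but not conversely, the learner knows $R_T(i,j)$ exactly and never sees a single term of $R_T(j,i)$. With stays of $\sqrt T$ rounds, the random timing of its visits to $j$ can move that unseen sum by $T^{3/4}$. One might therefore expect blind directions to be too expensive. A more hopeful guess is that a collection of pairwise regrets is affordable exactly when each of its pairs has an observing endpoint. Both guesses turn out to be false.

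\paragraph{Contributions.}
Let the replacements of interest be the edges of a digraph $\cH$, the \emph{deviation graph}. The $\cH$-regret is the largest saving obtained by redirecting each action along at most one edge of $\cH$, plus the number of switches. We take $\cH$ strongly connected, so that the learner cannot retreat to a subset of actions from which no replacement leads out. Call a directed cycle of $\cH$ \emph{revealing} if, for every split of its actions into two nonempty groups, some action of the cycle observes a loss in each group.

\begin{theorem}[Characterization]\label{thm:char}
Fix a feedback graph and a strongly connected deviation graph $\cH$ on $K\ge2$ actions. As a function of $T$, the minimax $\cH$-regret with switching costs is\footnote{Tildes hide factors polylogarithmic in $K$ and $T$. Constants in this statement depend on $K$, and Section~\ref{sec:main} makes the dependence explicit.}
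\begin{enumerate}[nosep]
\item $\widetilde\Theta(\sqrt T)$ if every directed cycle of $\cH$ is revealing;
\item $\widetilde\Theta(T^{2/3})$ if some cycle is not revealing, but every action is observed by some action;
\item $\Theta(T)$ if some action is never observed.
\end{enumerate}
\end{theorem}

A cycle of length two is revealing exactly when its pair has an observing endpoint. Three consequences follow (Section~\ref{sec:cycles}). First, swap regret, for which $\cH$ is complete, has rate $\sqrt T$ on every strongly revealing graph. Second, the harm done by a missing observation is local: on every observable graph, one learner keeps both regrets of all pairs with an observing endpoint at $\widetilde O(\sqrt T)$. Third, longer cycles can substitute for observing endpoints. If one edge is deleted from a tournament with self-loops, all but one of the $K(K-1)$ pairwise regrets can still be kept at $\widetilde O(\sqrt T)$, and adding the last one forces $T^{2/3}$.

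For swap regret we also control the dependence on $K$. Let $\mas(\cG)$ be the largest size of a set of actions that induces no directed cycle in the feedback graph $\cG$, ignoring self-loops.

\begin{theorem}[Swap regret]\label{thm:swap}
On every strongly revealing graph $\cG$, the minimax swap regret with switching costs is $O\bigl(\sqrt{\mas(\cG)KT}\,\log^{7/2}(eKT)\bigr)$. For $T\ge K$, it is $\widetilde\Theta(\sqrt{KT})$ on all but a $1/K$ fraction of the tournaments with self-loops on $K$ actions.
\end{theorem}

For tournaments with large acyclic subsets, our bounds leave a gap of up to $\sqrt K$.

\paragraph{Challenges and techniques.}
We build on the \emph{steering} principle of \cite{CCC26}: a learner that reacts to its observations inside a block of rounds saves enough loss to offset the variance of its estimates. Pairwise regrets raise three new difficulties.
\begin{enumerate}[wide=0pt]
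\item \emph{Steering has side effects.} Saved loss lowers the regret against all fixed actions equally, so it never has to be measured. In contrast, steering toward $i$ can lower $R_T(i,j)$ while raising $R_T(i,j')$. We reserve some blocks for measuring what steering would have done.
\item \emph{The chain is not reversible.} The variance to be offset is governed by a Markov chain on $\cH$, which may circulate in one direction only. We steer by comparing the two ends of random walks of dyadic lengths. This gives a symmetric quadratic gain for every chain.
\item \emph{Some regrets are never observed.} We design a learning rule that keeps a margin against each replacement, proportional to the largest importance weight used for it. A potential over acyclic sets makes this margin cheap.
\end{enumerate}

\paragraph{Related work.}
Feedback graphs are due to Mannor and Shamir \cite{MS11}, and their rates without switching costs were classified in \cite{ACDK15}. The parameter $\mas$ appears in \cite{ACG17}. The closest work to ours is \cite{CCC26}, which treats the best fixed action only. Gan \cite{Gan26} uses a related mechanism to find the exact logarithmic factor for bandits with switching costs: the loss in one random round triggers a detour. Our steering is also triggered by one random round.

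Blum and Mansour \cite{BM07} reduce swap regret to one learner per action and a stationary distribution, and we keep this architecture. With free switches, the optimal rate under full information is $\widetilde\Theta(\sqrt{KT})$ \cite{BM07,Ito20,DDFG24,PR24}. Regret restricted to the edges of a graph was studied by Bowling and Zinkevich \cite{BZ12} and, in partial monitoring, by Foster and Rakhlin \cite{FR12}. Neither work charges for switches. With switching costs, mini-batching \cite{ADT12} gives the rate $T^{2/3}$, which to our knowledge was the best bound available for swap regret on tournaments. Swap regret is listed as a direction for further work in \cite{CDS13}.

Our treatment of unobserved regret adapts the optimistic bias of \cite{ACFS02}, negative terms proportional to the largest importance weight \cite{ALNS17,LLWZ20,FGMZ20}, and multi-scale entropic potentials \cite{BDHN19}.

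\section{Technical overview}

This section is informal, and the proofs do not depend on it. Time is cut into blocks of length $h\approx\sqrt T$. For each action $i$, a \emph{row learner} proposes a distribution $P(i,\cdot)$ over $i$ and its replacements. Let $p$ be stationary for $P$. If the block has average loss vector $f$ and one action drawn from $p$ is held throughout, the $P$-weighted sum of the pairwise regrets has mean $h\,p^{\mathsf T}(I-P)f=0$. The row learners also incur a second-order cost, whose natural scale is
\[
\cE(f)=\tfrac12\sum_{i,j}p_iP_{ij}(f_i-f_j)^2 .
\]
Left uncompensated, this cost leads to the rate $T^{2/3}$. We therefore need estimates whose second moment is of order $\cE(f)$, and steering that gains as much.

\subsection{Estimating along cycles}
The flow $p_iP_{ij}$ is a circulation, so it is a weighted sum of directed cycles. To estimate $f_i-f_j$, we draw a cycle through $(i,j)$ and play a uniformly random action on it. This action has law exactly $p$. If the cycle is revealing, then $f_i-f_j$ is a sum of differences between actions of the cycle, each visible from the cycle. Such differences are bounded by the variation of $f$ around the cycle, which $\cE(f)$ controls. Beyond ensuring observability, this is the only use of the cycle condition.

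\subsection{Steering without reversibility}
Favoring the actions with small loss in round $u$ changes the weighted regret in a later round $t$ by a multiple of $-\sum_ip_i\ell_u(i)\,((I-P)\ell_t)(i)$. For a nonreversible chain this expression is not symmetric in $u$ and $t$, so its sum over $u<t$ does not combine into a square. Instead we compare an action $a\sim p$ with the action reached from it in $n$ steps. According to the outcome, we favor or avoid a random point on a second walk of length $n$ from $a$. The factor $I-P$ telescopes along the second walk, and the effect becomes a symmetric form in $(I-P^n)\ell_u$ and $(I-P^n)\ell_t$. Summed over dyadic $n$, these forms dominate $\cE$ up to a logarithm and a small additive error.

\subsection{Regret that is never observed}
We add to each estimate a small multiple of its estimated variance, at the expense of the steering gain. The true regret then exceeds its estimate by at most a multiple of the largest importance weight used for it. The row learner is built to absorb exactly this quantity.

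\section{Setting and main result}

\subsection{Problem setting and notation}
Throughout, $K,T\ge2$ and $\Lambda=\log(eKT)$. The learner knows $T$, the feedback graph $\cG$, and the loopless deviation graph $\cH$, both on $[K]$. Losses $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed in advance. After playing $I_t$, the learner sees $\ell_t(j)$ for every edge $(I_t,j)$ of $\cG$. In particular, it sees its own loss only through a self-loop. The graph $\cG$ is \emph{observable} if every action is observed by some action.

Let $\cJ_i$ consist of $i$ and its out-neighbors in $\cH$, and let $N_T$ be the number of switches. Define
\[
\Reg_T=\E\Bigl[\sum_{i=1}^K\max_{j\in\cJ_i}R_T(i,j)+N_T\Bigr].
\]
The maximum is inside the expectation, so the replacements may depend on the realized play. We write $\Reg^\star_T(\cG,\cH)$ for the minimax value. When $\cH$ is complete, this is swap regret with switching costs. For a vector $f$, put $\nabla_{ij}f=f_i-f_j$.

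\subsection{Revealing cycles}\label{sec:cycles}
Cycles of $\cH$ are directed and simple, and may have length two.

\begin{definition}[Revealing cycle]
A cycle $C$ of $\cH$ is \emph{revealing} if, for every partition of its actions into two nonempty parts, some action of $C$ observes an action in each part. Equivalently, the actions of $C$ become connected when we link every two of them that have a common observer in $C$.
\end{definition}

\begin{lemma}[Pairs and cycles]\label{lem:pairs}
A cycle of length two is revealing if and only if its pair has an observing endpoint. A cycle is revealing if all of its edges, with at most one exception, join pairs with an observing endpoint.
\end{lemma}
\begin{proof}
The first claim is the definition. For the second, at least two edges of the cycle cross any given partition, and one of them has an observing endpoint.
\end{proof}

Thus, for symmetric $\cH$, all cycles are revealing exactly when all edges have an observing endpoint. Our upper bound does not require strong connectivity, so it applies to the graph of all such pairs. If $\{u,v\}$ is the only pair without an observing endpoint, the lemma also covers the complete digraph minus the edge $(v,u)$. This gives the three consequences in the introduction.

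The criterion goes beyond the lemma. Take three actions, each observing the other two but not itself. No pair has an observing endpoint, yet the directed triangle is revealing.

\subsection{Main result}\label{sec:main}
\begin{restated}[restated]
Let $\cH$ be strongly connected. The following bounds hold with absolute constants.
\begin{enumerate}
\item If every cycle of $\cH$ is revealing, then $\sqrt T/(16K)\le\Reg_T^\star(\cG,\cH)\le O(K^3\Lambda^3\sqrt T)$.
\item If $\cG$ is observable and some cycle of $\cH$ is not revealing, then
\[
\frac{T^{2/3}}{512K\log_2(2T)}-2\le\Reg_T^\star(\cG,\cH)\le O(K^3T^{2/3}).
\]
\item If $\cG$ is not observable, then $T/(4K)\le\Reg_T^\star(\cG,\cH)\le T$.
\end{enumerate}
\end{restated}
We have not optimized the powers of $K$ here.

\subsection{Background}\label{sec:background}
\paragraph{Markov chains.}
Let $P$ be a stochastic matrix with a stationary law $p$, and write $\ip f{f'}_p=\sum_ip_if_if'_i$, with seminorm $\|\cdot\|_p$. Jensen's inequality gives $\|Pf\|_p\le\|f\|_p$. Expanding the square and using stationarity gives
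\[
\cE(f):=\tfrac12\sum_{i,j}p_iP_{ij}(\nabla_{ij}f)^2=\ip f{(I-P)f}_p .
\]
Neither fact needs reversibility. The averages $M_n=\frac1n\sum_{k=0}^{n-1}P^k$ are stochastic, preserve $p$, commute with $P$, and satisfy
\begin{equation}\label{eq:cesaro}
M_n(I-P)=\tfrac1n(I-P^n),\qquad M_n-M_{2n}=\tfrac12M_n(I-P^n).
\end{equation}

\paragraph{Swap regret with free switches.}
We use two known results for full information. First, the algorithm of \cite{BM07} outputs distributions $p_1,\dots,p_B$ online such that, for every sequence $f_1,\dots,f_B\in[0,1]^K$,
\begin{equation}\label{eq:bm}
\sum_i\max_j\sum_{b=1}^Bp_b(i)\nabla_{ij}f_b=O\bigl(\sqrt{KB\log K}\bigr).
\end{equation}
Second, for $B\ge K$, every such algorithm has an oblivious sequence on which the left side is $\widetilde\Omega(\sqrt{KB})$ \cite{DDFG24}.

\section{The algorithm for revealing cycles}

In this section and the next, $\cG$ is observable and $\cH$ is arbitrary. We describe the algorithm \textsc{CycleSteering}. Its parameters $h,\theta,\kappa$ are set in Section~\ref{sec:param}.

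\subsection{The main loop}
Split time into $B=\lceil T/h\rceil$ blocks of length $h=2^m$, padding the last block with simulated rounds of zero loss. Each block has three steps.
\begin{enumerate}
\item The row learner of each action $i$ outputs a distribution $(\pi_{ij})_{j\in\cJ_i}$. Set
\begin{equation}\label{eq:smooth}
P_{ij}=\Bigl(1-\frac1T\Bigr)\pi_{ij}+\frac1{T|\cJ_i|}\quad(j\in\cJ_i),\qquad P_{ij}=0\quad(j\notin\cJ_i),
\end{equation}
and let $p$ be a stationary law of $P$.
\item Play the block by the procedure of Section~\ref{sec:block}. It returns estimates $g_{ij}$ and variance estimates $q_{ij}\ge0$.
\item Give the numbers $\hat g_{ij}=g_{ij}+\theta q_{ij}$, $j\in\cJ_i$, to the row learner of $i$.
\end{enumerate}

\subsection{Tests}
A test says how to estimate loss differences while holding one action. To let one observation serve several replacements, we fix for each action $j$ a set $\cN_j\ni j$ of \emph{proxies}, and put
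\[
W_{ij}=\sum_{s\in\cN_j}P_{is}\in\Bigl[\frac1{KT},1\Bigr]\qquad(j\in\cJ_i).
\]
A set of actions is \emph{acyclic} if it spans no directed cycle among the arcs $s\to j$ with $s\in\cN_j\setminus\{j\}$. Let $\mu$ be the largest size of an acyclic set. For Theorem~\ref{thm:char} it suffices to take $\cN_j=\{j\}$, so that $W_{ij}=P_{ij}$ and $\mu=K$.

\begin{definition}[Test]\label{def:test}
Let $V\ge1$. For every matrix $P$ of the form \eqref{eq:smooth}, stationary law $p$, and pair $(i,s)$ with $p_iP_{is}>0$, a \emph{$V$-test} specifies a random action $Y$ and random linear functions $U_j$, $j\in\cJ_i$. We require $U_j=0$ whenever $j=i$ or $s\notin\cN_j$, and the following for all $f\in[0,1]^K$.
\begin{enumerate}
\item $U_j(f)$ depends only on coordinates that $Y$ observes, and $U_j(f)^2\le V$.
\item If $s\in\cN_j$, then $\E[U_j(f)\mid i,s]=\nabla_{ij}f$.
\item If $i\sim p$ and $s\sim P(i,\cdot)$, then $Y$ has law $p$ and
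$\E\sum_{j\in\cJ_i}\frac{P_{ij}}{W_{ij}}U_j(f)^2\le V\cE(f)$.
\end{enumerate}
\end{definition}

\subsection{The block procedure}\label{sec:block}
Number the rounds of the block $1,\dots,h$. Before playing, draw the following, each with fresh randomness:
\begin{itemize}[itemsep=1pt]
\item a round $\tau$, with $\Prb(\tau=u)$ proportional to $h+u$;
\item a length $n$ uniform on $\{1,2,4,\dots,h/2\}$, and actions $a\sim p$ and $X\sim p$;
\item actions $a'\sim P^n(a,\cdot)$ and $Z\sim M_n(a,\cdot)$, independent given $(a,n)$;
\item an action $s\sim P(Z,\cdot)$, and then $(Y,(U_j)_j)$ from the test for the pair $(Z,s)$.
\end{itemize}
Let $\sigma$ equal $\ell_\tau(a)$ or $-\ell_\tau(a')$ according to a fair coin. To \emph{probe} is to learn $\sigma$ by playing an observer of $a$ or $a'$, as appropriate, in round $\tau$. Put $L_u=\frac1h\sum_{t=u+1}^h\ell_t\in[0,1]^K$ for $0\le u\le h$. Now choose one of three modes uniformly at random.
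\begin{enumerate}
\item \emph{Steer.} Play $X$ before round $\tau$, and probe. Then, for the rest of the block, play $Z$ with probability $(1-\sigma)/2$ and $X$ otherwise. Set $\omega=0$ and $f=0$.
\item \emph{Measure the baseline.} Play $Y$ in every round. Set $\omega=3$ and $f=L_0$.
\item \emph{Measure the response.} Probe in round $\tau$ and play $Y$ in all other rounds. Set $\omega=-\sigma/2$ and $f=L_\tau$.
\end{enumerate}
In every mode, $U_j(f)$ is computable from the feedback. The procedure returns
\[
g_{ij}=\one\{Z=i\}\frac{\omega\,U_j(f)}{W_{ij}},\qquad q_{ij}=\one\{Z=i\}\frac{U_j(f)^2}{W_{ij}} .
\]
A block has at most three switches, counting the one at its start.

\subsection{The row learner}\label{sec:row}
Fix a row $i$ and drop it from the notation. Let $\cP$ be the convex hull of the indicator vectors of the acyclic subsets of $\cJ$. Define
\[
F(x)=\max_{y\in\cP}\Bigl\{\ip yx+\sum_{j\in\cJ}y_j(1-\log y_j)\Bigr\},
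\]
and let $y(x)$ be the maximizer. Put $c=1/(150\Lambda)$ and $k_*=\lceil\log_2(KT)\rceil$, so that $k_*+1\le\min\{2\Lambda,KT\}$.

The learner stores scores $z_j$, initially $0$, and record importance weights $\rho_j$, initially $1$. For $k=0,\dots,k_*$ and real $\nu$, let
\begin{equation}\label{eq:potential}
x^k_j(\nu)=2^{-k}\bigl(z_j+(c\rho_j-2^k)_+-\nu\bigr),\qquad
\Psi=\min_\nu\Bigl\{\nu+\sum_{k=0}^{k_*}F\bigl(x^k(\nu)\bigr)\Bigr\}.
\end{equation}
With $\nu$ a minimizer, it outputs $\pi=\sum_k2^{-k}y(x^k(\nu))$. After the block it updates
\[
z_j\gets z_j+c\,\hat g_j/\kappa,\qquad \rho_j\gets\max\{\rho_j,1/W_j\}.
\]
When $\cN_j=\{j\}$, the set $\cP$ is a cube and $y_j(x)=\min\{1,e^{x_j}\}$. For general proxies we make no claim about running time. The next lemma is deterministic and is proved in Appendix~\ref{app:row}.

\begin{lemma}[Row guarantee]\label{lem:row}
The output $\pi$ is a probability vector. Suppose that $W_{b,j}|\hat g_{b,j}|\le\kappa$ for all blocks $b$ and all $j$. Then, with $\rho_j=\max_b1/W_{b,j}$,
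\[
\max_{j\in\cJ}\Bigl\{\sum_b\hat g_{b,j}+\kappa\rho_j\Bigr\}
\le\sum_b\sum_{j\in\cJ}\pi_{b,j}\Bigl(\hat g_{b,j}+\frac{W_{b,j}\,\hat g_{b,j}^2}{\kappa}\Bigr)+600\,\kappa\mu\Lambda^3 .
\]
\end{lemma}

\subsection{Parameters and guarantee}\label{sec:param}
Given a $V$-test and a block length $h=2^m\in[2,T]$, set
\[
\theta=\frac1{32Vm^2},\qquad \kappa=\frac{240\Lambda}{\theta}.
\]

\begin{theorem}[Regret from a test]\label{thm:upper}
Let $\cG$ be observable and suppose that a $V$-test exists. Then \textsc{CycleSteering} never makes more than $3\lceil T/h\rceil$ switches, and
$\Reg_T=O(V\mu K\Lambda^6h+T/h)$. Consequently,
\[
\Reg^\star_T(\cG,\cH)=O\bigl(\Lambda^3\sqrt{V\mu KT}\bigr).
\]
\end{theorem}

\section{Analysis of \textsc{CycleSteering}}

We first derive Theorem~\ref{thm:upper} from a statement about one block. We then prove that statement and construct the tests.

\subsection{Reduction to a single block}
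Define the \emph{nominal} action $\tilde I_t$ to be $I_t$, except that a probe is replaced by $X$ in mode (i) and by $Y$ in mode (iii). The normalized nominal regret of a block is
\[
r_{ij}=\frac1h\sum_{t=1}^h\one\{\tilde I_t=i\}\nabla_{ij}\ell_t\in[-1,1].
\]

\begin{proposition}[Block guarantee]\label{prop:block}
Conditionally on the history before a block, the following hold for all $i$ and $j\in\cJ_i$:
\begin{gather}
\E g_{ij}=\E r_{ij},\qquad \E r_{ij}^2\le4\,\E q_{ij},\label{eq:unbiased}\\
W_{ij}|\hat g_{ij}|\le4\sqrt V,\qquad W_{ij}\,\hat g_{ij}^2\le16\,q_{ij}.\label{eq:size}
\end{gather}
Moreover,
\begin{equation}\label{eq:pay}
\sum_{i}\sum_{j\in\cJ_i}P_{ij}\,\E[g_{ij}+2\theta q_{ij}]\le\frac1h .
\end{equation}
\end{proposition}

In \eqref{eq:pay}, one copy of $\theta q_{ij}$ pays for the second-order term of the row learners. The other pays for the bias in $\hat g_{ij}$, which has the following purpose.

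\begin{lemma}[Unobserved regret]\label{lem:conc}
With probability at least $1-1/T$, all $i$ and $j\in\cJ_i$ satisfy
$\sum_br_{b,ij}\le\sum_b\hat g_{b,ij}+\kappa\rho_{ij}$, where $\rho_{ij}=\max_b1/W_{b,ij}$.
\end{lemma}
\begin{proof}
Fix the pair and drop its indices. Put $D_b=r_b-\hat g_b$, and let $\E_b$ condition on the history before block $b$. By \eqref{eq:unbiased} and \eqref{eq:size},
\[
\E_bD_b=-\theta\,\E_bq_b,\qquad |D_b|\le\frac{5\sqrt V}{W_b},\qquad
\E_bD_b^2\le2\E_br_b^2+2\E_b\hat g_b^2\le\frac{40}{W_b}\E_bq_b .
\]
Fix $k\in\{0,\dots,k_*\}$ and let $\lambda=\theta2^{-k}/40$. If $W_b\ge2^{-k}$, then $|\lambda D_b|\le1$, and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E_be^{\lambda D_b}\le1$. Since $W_b$ is known before the block, $\exp(\lambda\sum_bD_b\one\{W_b\ge2^{-k}\})$ has mean at most one.

By Markov's inequality, these exponentials are at most $e^{3\Lambda}$ for all pairs and all $k$, except with probability $K^2(k_*+1)e^{-3\Lambda}\le1/T$. On that good event, take the least $k$ with $2^k\ge\rho$. All the indicators then equal one and $2^k\le2\rho$, so $\sum_bD_b\le3\Lambda/\lambda\le\kappa\rho$.
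\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $A=\sum_i\max_{j\in\cJ_i}\{\sum_b\hat g_{b,ij}+\kappa\rho_{ij}\}$. We have $A\ge0$ because $\hat g_{b,ii}=0$. The nominal regret $h\sum_i\max_j\sum_br_{b,ij}$ never exceeds $T$, so by Lemma~\ref{lem:conc} its mean is at most $h\,\E A+1$. Each probe changes the saving of any replacement rule by at most two, and each block has at most three switches. Hence
\[
\Reg_T\le h\,\E A+1+5B .
\]
By \eqref{eq:size} and $\kappa\ge\max\{4\sqrt V,16/\theta\}$, Lemma~\ref{lem:row} applies to every row and gives
\[
A\le\sum_b\sum_{i,j}\pi_{b,ij}\,(g_{b,ij}+2\theta q_{b,ij})+600\,\kappa\mu K\Lambda^3 .
\]
By \eqref{eq:unbiased}, $\E_b[g_{b,ij}+2\theta q_{b,ij}]\ge-1$. Solving \eqref{eq:smooth} for $\pi$ and using \eqref{eq:pay}, each block therefore contributes at most $2(1/h+K/T)$ in expectation. Since $hB\le2T$,
\[
\Reg_T\le600\,\kappa\mu K\Lambda^3h+7B+4K+1 .
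\]
This is the first bound, because $\kappa=O(V\Lambda^3)$.

For the second, put $h_*=\sqrt{T/(V\mu K\Lambda^6)}$. If $h_*\ge2$, take the largest power of two $h\le h_*$. Otherwise a fixed action has regret at most $T\le2\Lambda^3\sqrt{V\mu KT}$.
\end{proof}

\subsection{The steering gain}
Define the symmetric positive semidefinite form
\[
\cB(f,f')=\sum_{n\in\{1,2,4,\dots,h/2\}}\frac1n\ip{(I-P^n)f}{(I-P^n)f'}_p ,
\]
and write $\cB(f)=\cB(f,f)$. For $f\in[0,1]^K$ we have $\cB(f)\le2$. The first lemma compares $\cB$ with the variance that must be paid for.

\begin{lemma}[Dyadic walks control the variance]\label{lem:dirichlet}
Every $f\in[0,1]^K$ satisfies $\cE(f)\le m\,(\cB(f)+1/h)$.
\end{lemma}
\begin{proof}
For every vector $v$, \eqref{eq:cesaro} and the contraction property give
\[
\cE(M_nv)=\tfrac1n\ip{M_nv}{(I-P^n)v}_p\le\tfrac2n\|v\|_p^2 .
\]
Since $M_1=I$, telescoping the second identity in \eqref{eq:cesaro} over dyadic $n<h$ gives
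\[
f=\sum_nM_n\bigl(\tfrac12(I-P^n)f\bigr)+M_hf .
\]
By the first display, the value of $\cE$ at the term of index $n$ is at most $\|(I-P^n)f\|_p^2/(2n)$. Also $\cE(M_hf)=\cE(M_h(f-\frac12\one))\le1/(2h)$. There are $m+1$ terms and $\sqrt{\cE}$ is a seminorm, so the Cauchy--Schwarz inequality yields $\cE(f)\le\frac{m+1}2(\cB(f)+1/h)$.
\end{proof}

The second lemma explains the law of $\tau$. Its increasing weights produce a gain on every suffix of the block, and these are the intervals on which steering acts.

\begin{lemma}[Gain from one probe]\label{lem:gain}
With $\Gamma=\cB(L_0)+\E\,\cB(L_\tau)$, we have $\E\,\cB(\ell_\tau,L_\tau)\ge\Gamma/4-1/h$.
\end{lemma}
\begin{proof}
Since $L_{u-1}=L_u+\ell_u/h$,
\[
\cB(\ell_u,L_u)=\frac h2\bigl(\cB(L_{u-1})-\cB(L_u)\bigr)-\frac{\cB(\ell_u)}{2h}.
\]
Put $\Sigma=\sum_{u=1}^h(h+u)\le2h^2$. Averaging with weights $(h+u)/\Sigma$, summing by parts, and using $L_h=0$ and $\cB(\ell_u)\le2$, we get
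\[
\E\,\cB(\ell_\tau,L_\tau)\ge\frac h{2\Sigma}\Bigl((h+1)\cB(L_0)+\sum_{u=1}^h\cB(L_u)\Bigr)-\frac1h .
\]
Finally, $h(h+1)/(2\Sigma)\ge1/4$ and $h/(2\Sigma)\ge\Prb(\tau=u)/4$ for every $u$.
\end{proof}

\subsection{Proof of the block guarantee}
\begin{proof}[Proof of Proposition~\ref{prop:block}]
Each of $a,a',X,Y,Z$ has law $p$ and is independent of $\tau$. In particular, $\E[\sigma\mid\tau]=0$. Given $Z$, the test is independent of $(\tau,\sigma)$. For fixed $f$, Definition~\ref{def:test}(ii) and Jensen's inequality give
\begin{equation}\label{eq:testmoments}
\E[U_j(f)\mid Z=i]=W_{ij}\nabla_{ij}f,\qquad \E[U_j(f)^2\mid Z=i]\ge W_{ij}(\nabla_{ij}f)^2 .
\end{equation}

\emph{Means.} In modes (ii) and (iii), $r_{ij}=\one\{Y=i\}\nabla_{ij}L_0$. In mode (i), let $\zeta$ indicate the choice of $Z$ after the probe. Then
\[
r_{ij}=\one\{X=i\}\nabla_{ij}L_0+\zeta\bigl(\one\{Z=i\}-\one\{X=i\}\bigr)\nabla_{ij}L_\tau .
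\]
Given all other draws, $\zeta$ has mean $(1-\sigma)/2$. Given $\tau$, both $\one\{Z=i\}-\one\{X=i\}$ and $\sigma\one\{X=i\}$ have mean zero. Averaging over the modes,
\begin{equation}\label{eq:mean}
\E r_{ij}=p_i\nabla_{ij}L_0-\tfrac16\,\E\bigl[\sigma\one\{Z=i\}\nabla_{ij}L_\tau\bigr].
\end{equation}
By \eqref{eq:testmoments}, the two terms on the right are exactly the contributions of modes (ii) and (iii) to $\E g_{ij}$.

\emph{Second moments.} In mode (i),
\[
r_{ij}^2\le2\cdot\one\{X=i\}(\nabla_{ij}L_0)^2+2\bigl(\one\{X=i\}+\one\{Z=i\}\bigr)(\nabla_{ij}L_\tau)^2 .
\]
Averaging over the modes and applying \eqref{eq:testmoments},
\[
\E r_{ij}^2\le\tfrac43\,p_i\bigl((\nabla_{ij}L_0)^2+\E(\nabla_{ij}L_\tau)^2\bigr)\le4\,\E q_{ij}.
\]
This completes \eqref{eq:unbiased}. For \eqref{eq:size}, write $W_{ij}\hat g_{ij}=\one\{Z=i\}(\omega+\theta U_j(f))U_j(f)$, and note that $|U_j(f)|\le\sqrt V$ and $|\omega+\theta U_j(f)|\le4$.

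\emph{Payment.} Multiply \eqref{eq:mean} by $P_{ij}$ and sum. The first term vanishes by stationarity, leaving $-\frac16\E[\sigma\,((I-P)L_\tau)_Z]$. Given $(\tau,n,a)$, the variables $\sigma$ and $Z$ are independent, and $\sigma$ has mean $\frac12((I-P^n)\ell_\tau)_a$. By \eqref{eq:cesaro}, the factor $((I-P)L_\tau)_Z$ has conditional mean $\frac1n((I-P^n)L_\tau)_a$. Averaging over $a$ and the $m$ values of $n$, and applying Lemma~\ref{lem:gain},
\[
\sum_{i,j}P_{ij}\,\E g_{ij}=-\frac1{12m}\E\,\cB(\ell_\tau,L_\tau)\le-\frac{\Gamma}{48m}+\frac1{12mh}.
\]
On the other hand, Definition~\ref{def:test}(iii) and Lemma~\ref{lem:dirichlet} give
\[
2\theta\sum_{i,j}P_{ij}\,\E q_{ij}\le\frac{2\theta V}3\bigl(\cE(L_0)+\E\,\cE(L_\tau)\bigr)\le\frac{2\theta Vm}3\Bigl(\Gamma+\frac2h\Bigr)=\frac{\Gamma}{48m}+\frac1{24mh}.
\]
Adding the last two displays proves \eqref{eq:pay}.
\end{proof}

\subsection{Two constructions of tests}

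\begin{lemma}[Cycle test]\label{lem:cycletest}
If every cycle of $\cH$ is revealing, there is a $K^4$-test with $\cN_j=\{j\}$.
\end{lemma}
\begin{proof}
By stationarity, $(p_iP_{ij})_{i,j}$ is a circulation. Hence there are weights $c_C\ge0$ on the cycles of $\cH$ and on the loops $(i,i)$ such that $p_iP_{ij}=\sum_{C\ni(i,j)}c_C$. Given $(i,s)$, draw a cycle or loop $C$ containing this edge with probability $c_C/(p_iP_{is})$, and let $Y$ be uniform on $C$. When $i\sim p$ and $s\sim P(i,\cdot)$, we draw $C$ with probability $c_C|C|$. Thus $\Prb(Y=v)=\sum_{C\ni v}c_C=p_v$.

Only $U_s$ may be nonzero, and only if $s\ne i$. In that case $C$ is revealing. Choose a shortest sequence $i=v_0,\dots,v_l=s$ in $C$ such that $v_{k-1}$ and $v_k$ have a common observer $o_k\in C$ for every $k$. These observers are distinct, since a repetition would give a shorter sequence. Put
\[
U_s(f)=|C|\sum_{k=1}^l\one\{Y=o_k\}\,(f_{v_{k-1}}-f_{v_k}).
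\]
This is visible from $Y$, has magnitude at most $K$, and has mean $f_i-f_s$.

Any two actions of $C$ are joined by both arcs of the cycle, so their values of $f$ differ by at most $\frac12\sum_{e\in C}|\nabla_ef|$. By the Cauchy--Schwarz inequality, $U_s(f)^2\le\frac14|C|^3\sum_{e\in C}(\nabla_ef)^2$. Since $W_{ij}=P_{ij}$, the expectation in Definition~\ref{def:test}(iii) is
\[
\E\,U_s(f)^2\le\frac{K^4}4\sum_Cc_C\sum_{e\in C}(\nabla_ef)^2=\frac{K^4}2\,\cE(f).\qedhere
\]
\end{proof}

\begin{lemma}[Tournament test]\label{lem:tourtest}
If $\cG$ is strongly revealing and $\cH$ is complete, there is a $104\Lambda$-test with $\mu\le\mas(\cG)+1$.
\end{lemma}
\begin{proof}
Let $\cN_j$ consist of $j$ and every action $s$ that observes both $s$ and $j$. Then $s\in\cN_j$ or $j\in\cN_s$ for every pair. At most one action lacks a self-loop, and among the others the proxy arcs are the edges of $\cG$. Hence $\mu\le\mas(\cG)+1$.

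Given $(i,s)$, toss a fair coin and put $Y=s$ on heads and $Y=i$ on tails. In the setting of Definition~\ref{def:test}(iii), $Y$ then has law $p$. For $j$ with $s\in\cN_j$, define $U_j(f)$ by
\[
\begin{array}{c|cc}
&\text{heads}&\text{tails}\\\hline
s\in\cN_i&2(f_i-f_j)&0\\
s\notin\cN_i&2(f_s-f_j)&2(f_i-f_s)
\end{array}
\]
In the first row, $s$ knows both $f_i-f_s$ and $f_s-f_j$. In the second row, $i\in\cN_s$, so $i$ knows $f_i-f_s$. Thus $U_i=0$, and conditions (i) and (ii) hold.

Fix $i$ and write $w_j=P_{ij}$, $W_j=W_{ij}$ and $d_j=f_i-f_j$. In both rows, $\E[U_j(f)^2\mid i,s]\le4d_j^2+6d_s^2$. Therefore
\[
\E\Bigl[\sum_j\frac{w_j}{W_j}U_j(f)^2\Bigm|i\Bigr]
\le\sum_j\frac{w_j}{W_j}\sum_{s\in\cN_j}w_s(4d_j^2+6d_s^2)
\le\Bigl(4+6\sum_j\frac{w_j}{W_j}\Bigr)\sum_sw_sd_s^2 .
\]
The sum $\sum_jw_j/W_j$ is logarithmic, as is standard for feedback graphs \cite{ACDK15,ACG17}. To see this, let $S_k=\{j:2^{-k-1}<W_j\le2^{-k}\}$ for $0\le k\le k_*$. Every pair carries a proxy arc, so
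\[
\tfrac12w(S_k)^2\le\sum_{j\in S_k}w_jW_j\le2^{-k}w(S_k).
\]
Each $S_k$ thus contributes at most $4$, and the sum is at most $8\Lambda$. Averaging over $i\sim p$ gives the bound $2(4+48\Lambda)\cE(f)\le104\Lambda\,\cE(f)$.
\end{proof}

\section{Cycles that are not revealing}

\subsection{Observable graphs: mini-batching}
The upper bound in the middle regime is a routine use of mini-batching \cite{ADT12}.

\begin{proposition}\label{prop:batch}
If $\cG$ is observable, then $\Reg^\star_T(\cG,\cH)=O(K^3T^{2/3})$.
\end{proposition}
\begin{proof}
Use $B=\lceil T/h\rceil$ blocks of length $h=\lceil T^{1/3}\rceil$, padded as before, and let $f_b$ be the average loss vector of block $b$. In that block, play an action $X_b$ drawn from the output $p_b$ of the algorithm in \eqref{eq:bm}. Interrupt it in one uniformly random round $\tau$ to observe a uniformly random action $v$. Give the algorithm the vector $\hat f_b$ that equals $\ell_\tau(v)$ at $v$ and zero elsewhere. Its conditional mean is $f_b/K$.

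For each pair $(i,j)$, the variables $\one\{X_b=i\}\nabla_{ij}f_b-Kp_b(i)\nabla_{ij}\hat f_b$ are martingale differences bounded by $K+1$. Their sum has expected absolute value at most $(K+1)\sqrt B$. Interruptions and switches add at most five per block. By \eqref{eq:bm},
\[
\Reg_T\le h\Bigl(O\bigl(K\sqrt{KB\log K}\bigr)+K^2(K+1)\sqrt B\Bigr)+5B=O(K^3T^{2/3}).\qedhere
\]
\end{proof}

\subsection{Lower bounds}
A cycle that is not revealing splits into two parts that behave like two bandit arms. We hide the better part using the multiscale walk of \cite{DDKP14}. As in \cite{CCC26}, we add noise to the difference, so that outside observers learn it only slowly. An action in the worse part may have no replacement in the better part. We therefore also give the losses a slope along $\cH$, so that every wrong action has a profitable replacement.

\begin{proposition}\label{prop:lower}
If $\cH$ is strongly connected and has a cycle $C$ that is not revealing, then $\Reg^\star_T(\cG,\cH)\ge T^{2/3}/(512K\Upsilon)-2$, where $\Upsilon=\log_2(2T)$.
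\end{proposition}
\begin{proof}
Partition $C$ into nonempty parts $C_1,C_2$ such that no action of $C$ observes actions in both. Set
\[
\varsigma=\frac1{64\Upsilon},\qquad\varepsilon=\frac{\varsigma}{2T^{1/3}},\qquad\delta=\frac\varepsilon K .
\]

\emph{Environments.} Let $\mathrm{pa}(t)$ be $t$ with its lowest nonzero binary digit cleared. Iterating $\mathrm{pa}$ leads from any $t\le T$ to $0$ in at most $\Upsilon$ steps. Each round lies in at most $\Upsilon$ of the intervals $(\mathrm{pa}(t),t]$, since intervals of equal length are disjoint. Let all $\upsilon_t,\xi_t$ be independent $N(0,\varsigma^2)$ variables, and put $\Xi_0=0$ and $\Xi_t=\Xi_{\mathrm{pa}(t)}+\upsilon_t$. In environment $\chi\in\{+1,-1\}$, let
\[
\alpha^1_t=\Xi_t,\qquad \alpha^2_t=\Xi_t+\xi_t+\chi\varepsilon .
\]
For $v\in C$, let $d(v)\le K-1$ be the number of steps one can take from $v$ along $C$ without leaving its part. With $\mathrm{clip}$ the projection onto $[-\frac18,\frac18]$, define
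\[
\ell_t(v)=\tfrac14+\mathrm{clip}(\alpha^k_t)+\delta d(v)\quad(v\in C_k),\qquad
\ell_t(v)=\tfrac12+\frac{\mathrm{dist}_{\cH}(v,C)}{2K}\quad(v\notin C).
\]
Losses on $C$ lie in $[0,\frac12]$, and the others lie in $[\frac12,1]$.

The centered part $G$ of $\alpha_t^k$ is Gaussian with variance at most $2\Upsilon\varsigma^2$, so $\Prb(|G|>\frac1{16})\le2e^{-4\Upsilon}\le2(2T)^{-5}$. Since $\varepsilon\le\frac1{16}$, clipping changes $\alpha_t^k$ by at most $|G|\one\{|G|>\frac1{16}\}$. By the Cauchy--Schwarz inequality, this has mean at most $1/(2T)$. The total expected clipping error is therefore at most one.

\emph{Regret.} Let $T_1,T_2,T_\circ$ count the rounds spent in $C_1$, in $C_2$, and outside $C$. The worse part is $C_2$ if $\chi=+1$ and $C_1$ otherwise. Consider the following replacement rule. Each action outside $C$ moves one step closer to $C$, which saves at least $1/(2K)$ per play. Each action in the worse part moves to its successor on $C$. The remaining actions are left alone.

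If the successor lies in the same part, the saving is $\delta$. If the successor $v'$ lies in the other part, the saving before clipping is $\chi\xi_t+\varepsilon-\delta d(v')\ge\chi\xi_t+\delta$. As $\xi_t$ is independent of $I_t$, the expected regret in environment $\chi$ satisfies
\begin{equation}\label{eq:lowreg}
\Reg^\chi\ge\E_\chi\Bigl[N_T+\frac{T_\circ}{2K}+\delta\,T_{\mathrm{worse}}\Bigr]-1 .
\end{equation}

\emph{Information.} Let $\beta_t$ indicate that $I_t$ lies in $C$ and observes an action of $C_2$, with $\beta_0=0$. Let $\gamma_t$ indicate that $I_t\notin C$. The feedback of round $t$ can be reconstructed, without knowing $\chi$, from
\[
O_t=(\Xi_t+\chi\varepsilon\beta_t,\ \xi_t+\chi\varepsilon\gamma_t).
\]
Indeed, whenever $C_1$ is observed, the first coordinate is $\alpha^1_t$. Whenever $C_2$ is observed, the coordinates sum to $\alpha^2_t$. The losses outside $C$ are known.

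Given the past and $I_t$, the vector $O_t$ is Gaussian with covariance $\varsigma^2I$ and mean $\bigl(O_{\mathrm{pa}(t),1}+\chi\varepsilon(\beta_t-\beta_{\mathrm{pa}(t)}),\ \chi\varepsilon\gamma_t\bigr)$, where $O_0=0$. Let $\mathbb Q_\pm$ be the laws of $(I_t,O_t)_{t\le T}$. At most $\Upsilon(N_T+1)$ rounds have $\beta_t\ne\beta_{\mathrm{pa}(t)}$, so the chain rule gives
\[
\mathrm{KL}(\mathbb Q_+\Vert\mathbb Q_-)\le\frac{2\varepsilon^2}{\varsigma^2}\,\E_+\bigl[\Upsilon(N_T+1)+T_\circ\bigr]\le\frac{\Upsilon}{2T^{2/3}}\,\E_+[N_T+T_\circ+1].
\]

\emph{Conclusion.} If $\E_+[N_T+T_\circ+1]>T^{2/3}/\Upsilon$, then \eqref{eq:lowreg} gives $\Reg^+\ge T^{2/3}/(2K\Upsilon)-2$. Otherwise, Pinsker's inequality bounds the total variation distance by $1/2$, so $\E_+T_1+\E_-T_2\le3T/2$. Since $\delta\le1/(2K)$, \eqref{eq:lowreg} then gives
\[
\Reg^++\Reg^-\ge\delta\,(2T-\E_+T_1-\E_-T_2)-2\ge\delta T/2-2 .
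\]
One environment thus has regret at least $\delta T/4-1=T^{2/3}/(512K\Upsilon)-1$. In both cases, some fixed loss sequence attains the claimed bound.
\end{proof}

The remaining lower bounds use the same slope.

\begin{proposition}\label{prop:easy}
If $\cH$ is strongly connected, then $\Reg^\star_T(\cG,\cH)\ge\sqrt T/(16K)$. If in addition $\cG$ is not observable, then $\Reg^\star_T(\cG,\cH)\ge T/(4K)$.
\end{proposition}
\begin{proof}
Fix an action $i$ and $\delta\le1/(2K)$. Give each $v\ne i$ the constant loss $\frac12+\delta\,\mathrm{dist}_{\cH}(v,i)$. Give $i$ independent Bernoulli losses, with mean $\frac12$ in environment $0$ and $\frac12+K\delta$ in environment $1$. In environment $0$, each $v\ne i$ has a replacement that saves $\delta$ per play in expectation. In environment $1$, every out-neighbor of $i$ saves at least $\delta$ per play of $i$.

Let $T_i$ count the plays of $i$, and let $\mathrm{TV}$ be the total variation distance between the two laws of the action sequence. The two regrets sum to at least
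\[
\delta(T-\E_0T_i)+\delta\,\E_1T_i\ge\delta T(1-\mathrm{TV}).
\]
For $K\delta=1/(4\sqrt T)$, the relative entropy is at most $4(K\delta)^2T=1/4$, so $\mathrm{TV}\le1/2$ and the first claim follows. If no action observes $i$, then $\mathrm{TV}=0$, and we take $\delta=1/(2K)$.
\end{proof}

\subsection{Proof of the characterization}
\begin{proof}[Proof of Theorem~\ref{thm:char}]
Suppose that every cycle of $\cH$ is revealing. By strong connectivity, each action lies on a cycle, and the partition that isolates it shows that it is observed. So $\cG$ is observable. Theorem~\ref{thm:upper} and Lemma~\ref{lem:cycletest}, with $V=K^4$ and $\mu=K$, give the upper bound in (i). Part (ii) is Propositions~\ref{prop:batch} and~\ref{prop:lower}. The lower bounds in (i) and (iii) are Proposition~\ref{prop:easy}, and a fixed action has regret at most $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
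A strongly revealing graph is observable, so the upper bound follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:tourtest}. By the union bound of Erd\H os and Moser \cite{EM64}, a uniformly random tournament has an acyclic set of size $k$ with probability at most $K^k2^{-k(k-1)/2}$. For $k=\lceil2\log_2K\rceil+2$ this is at most $1/K$. On all remaining tournaments, the upper bound is $\widetilde O(\sqrt{KT})$.

For the lower bound, moving the maxima in $\Reg_T$ outside the expectation can only decrease it. The laws of the actions $I_t$ form a full-information algorithm that outputs distributions, so the lower bound quoted in Section~\ref{sec:background} applies.
\end{proof}

\appendix
\section{Proof of the row guarantee}\label{app:row}

We use the notation of Section~\ref{sec:row}, with all proxy sets intersected with $\cJ$. The objective defining $F$ is strictly concave and has infinite slope at $y_j=0$. The polytope $\cP$ contains every coordinate vector. Hence $y(x)$ is unique and positive, and $F$ is convex and differentiable with gradient $y(x)$.

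\begin{lemma}[Properties of the potential]\label{lem:F}
Let $y=y(x)$.
\begin{enumerate}
\item For every $j$, we have $y_j\le e^{x_j}$ and $\sum_{s\in\cN_j}y_s\ge\min\{1,e^{x_j}\}$.
\item For every vector $\Delta$, we have $F(x+\Delta)\le F(x)+\sum_jy_j(e^{\Delta_j}-1)$.
\item $F(x)\ge\max\{0,\max_jx_j\}$ and $F(0)\le\mu\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
The gradient of the objective at $y$ is $v=x-\log y$, so $y$ maximizes $\ip v\cdot$ over $\cP$. Subsets of acyclic sets are acyclic and $y$ is positive, so $v\ge0$. This is the first bound in (i). If $v_j=0$, then $y_j=e^{x_j}$ and the second bound holds. If $v_j>0$, write $y$ as a mixture of acyclic sets, each of which has maximum $v$-weight. Each of these sets meets $\cN_j$, since otherwise adding $j$ would keep it acyclic and increase its weight. So $\sum_{s\in\cN_j}y_s\ge1$.

For (ii), note that $F(x)=\ip vy+\sum_jy_j$. For $y'\in\cP$, the inequality $1+\log t\le t$ shows that the objective defining $F(x+\Delta)$ is
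\[
\ip v{y'}+\sum_jy'_j\Bigl(1+\log\frac{y_je^{\Delta_j}}{y'_j}\Bigr)\le\ip vy+\sum_jy_je^{\Delta_j}.
\]

For the lower bound in (iii), evaluate the objective at zero and at the coordinate vectors. For the upper bound, a point of total mass $t\le\mu$ has $\sum_jy_j(1-\log y_j)\le t\log(eK/t)$ by concavity. This function increases on $[0,K]$, so it is at most $\mu\log(eK)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:row}]
We show that a rarely observed replacement has negligible weight at every scale where its update is large. We then sum the changes of $\Psi$.

\emph{The output.} By Lemma~\ref{lem:F}(iii), the function minimized in \eqref{eq:potential} is at least $\nu$. Using the levels $k=0,1$, it is also at least $-\nu/2$ plus a constant. So a minimizer exists. The derivative vanishes there, which says that $\pi=\sum_k2^{-k}y^k$ has total mass one, where $y^k=y(x^k(\nu))$. The same lemma shows that $\Psi\le2\mu\Lambda^2$ initially, by taking $\nu=0$, and that at all times
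\begin{equation}\label{eq:psilow}
\Psi\ge\nu+F(x^0(\nu))\ge z_j+c\rho_j-1\qquad\text{for every }j.
\end{equation}

\emph{Observation probabilities.} Fix a block and put $d_j=\nu-z_j-c\rho_j$. By \eqref{eq:potential},
\begin{equation}\label{eq:sandwich}
-2^{-k}d_j-1\le x_j^k\le-2^{-k}d_j .
\end{equation}
We claim that
\begin{equation}\label{eq:gap}
1/W_j\le30\max\{1,d_j\}.
\end{equation}
If $d_j>2^{k_*}$, this follows from $W_j\ge1/(KT)$. Otherwise take the least $k\ge0$ with $2^k\ge d_j$. Then $x^k_j\ge-2$ and $2^k\le2\max\{1,d_j\}$. Lemma~\ref{lem:F}(i) and \eqref{eq:smooth} give $W_j\ge\frac12\,2^{-k}e^{-2}$, and $4e^2<30$ proves the claim.

\emph{One update.} Let $\delta_j=c\hat g_j/\kappa$ be the change in $z_j$, so that $|\delta_j|\le c/W_j$. Keep $\nu$ fixed, and let $\Delta^k_j$ be the change in $x^k_j$ caused by updating $z$ and $\rho$. We show that
\begin{equation}\label{eq:step}
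y^k_j\bigl(e^{\Delta^k_j}-1\bigr)\le2^{-k}y^k_j\Bigl(\delta_j+\frac{W_j\delta_j^2}c\Bigr)+\frac1{(KT)^2}.
\end{equation}
Put $t=2^{-k}c/W_j$. If $t\le1$, updating $\rho_j$ leaves $(c\rho_j-2^k)_+$ unchanged. Then $\Delta^k_j=2^{-k}\delta_j\in[-1,1]$, and \eqref{eq:step} follows from $e^x-1\le x+x^2$ and $2^{-k}\le W_j/c$.

If $t>1$, then $1/W_j>1/c>30$, so \eqref{eq:gap} gives $d_j\ge1/(30W_j)$. By Lemma~\ref{lem:F}(i) and \eqref{eq:sandwich},
\[
y^k_j\le e^{-t/(30c)}=e^{-5\Lambda t}.
\]
The updates of $z_j$ and $\rho_j$ each raise $x^k_j$ by at most $t$, and $|2^{-k}\delta_j|\le t$. Therefore
\[
y_j^k\bigl(e^{\Delta^k_j}-1-2^{-k}\delta_j\bigr)\le e^{-5\Lambda t}(e^{2t}+t)\le e^{-(5\Lambda-3)t}\le(KT)^{-2},
\]
which again implies \eqref{eq:step}.

\emph{Summation.} Minimizing over $\nu$ after the update can only lower the potential. Apply Lemma~\ref{lem:F}(ii) at each level, and sum \eqref{eq:step} over levels, replacements, and blocks. There are at most $(KT)^2$ terms, so the final value of $\Psi$ is at most
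\[
2\mu\Lambda^2+1+\frac c\kappa\sum_b\sum_j\pi_{b,j}\Bigl(\hat g_{b,j}+\frac{W_{b,j}\,\hat g_{b,j}^2}\kappa\Bigr).
\]
At the end, $z_j=(c/\kappa)\sum_b\hat g_{b,j}$. Combine the last display with \eqref{eq:psilow} and multiply by $\kappa/c=150\kappa\Lambda$. The additive term is $150\kappa\Lambda(2\mu\Lambda^2+2)\le600\,\kappa\mu\Lambda^3$.
\end{proof}

\end{document}
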